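# How Many Continuous Features Does a Deterioration Monitor Need? Sharp Bounds for Linear Classifiers on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A label-free monitor often sees each deployment input through a few continuous features, such as logits and their variances. It should flag deteriorating shifts and ignore the others. We determine how many features this takes for homogeneous linear classifiers with standard Gaussian training inputs in $\mathbb R^d$, when one feature map must serve every deployment distribution.

If deterioration is measured by disagreement with nearby classifiers, at least $d-4$ features are necessary, whatever the batch size. If the monitor may use a wider neighborhood for false alarms than for detection, more dimensions can be discarded. We find their number up to lower-order terms and give an explicit monitor that attains it. A lower bound of $d-\tilde O(d^{3/4})$ also holds for true deployment error, with features trained on $n$ labels and a tolerance of order $d/n$. Hence the worst-case guarantees proved for the idealized D3M monitor of Nguyen et al. do not extend to its practical version.

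## 1 Introduction

A deployed classifier may face a new input distribution long before new labels arrive. Nguyen et al. [1] ask for a monitor that works without those labels and without the training set, and that raises an alarm only for shifts that can damage the model. They call a shift deteriorating if some accurate classifier disagrees with the deployed one more often after the shift than before.

Their paper contains two algorithms. Idealized D3M searches over all accurate classifiers, and comes with bounds on its false positive rate (FPR) and true positive rate (TPR). The practical D3M reduces each input to the means and variances of its logits, and samples predictions from them. The authors describe the second algorithm as approximately inheriting the guarantees of the first, and suggest that better representations may improve it.

We ask how far any choice of representation can go. Our monitors may use an arbitrary continuous feature map, an arbitrary test, unlimited deployment data and exact knowledge of the training distribution. All results concern binary homogeneous linear classifiers, with the shift allowed to depend on the feature map.

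**A sharp feature count.** Suppose the monitor must be silent when no classifier within distance $\epsilon$ of the model gains disagreement. It must fire when one within distance $\delta\le\epsilon$ gains $\gamma$. For Gaussian inputs, a large ratio $\epsilon/\delta$ and $\epsilon\ll\gamma$, it can discard about $2(\epsilon/\delta)^2\ln(\gamma/\epsilon)$ dimensions, provided $d$ exceeds this number. The constant 2 is optimal. The impossibility part extends to isotropic log-concave inputs with other constants.

**No transfer of the D3M guarantees.** Under the exact definitions of [1] and Gaussian inputs, any $d-6$ continuous features confuse a non-deteriorating shift with a severely deteriorating one. Binary D3M uses four features.

**True errors.** For Gaussian inputs and features trained on finitely many labels, the hidden shift can make the model wrong on every deployment input.

**The source of the cost.** Two features of very high precision suffice if false alarms are controlled only for shifts of bounded density ratio. The dimension bound thus comes from tolerating *all* non-deteriorating shifts.

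| | Reads from each input | Result |
|---|---|---|
| Idealized D3M [1] | all $d$ coordinates | FPR and TPR bounds |
| Binary D3M [1] | 4 continuous features | empirical evidence |
| Hu et al. [9] | a bit string | optimal worst-case length, no shift |
| **This paper** | any $k$ continuous features | $d-k$ determined asymptotically for Gaussian inputs |

*Table 1: What is read from an input, and what is known.*

## 2 Background and Results

### 2.1 Problem setup

Let $\mathcal H$ consist of the classifiers $h_w(x)=\mathbb 1\{\langle w,x\rangle>0\}$ with $w\in\mathbb R^d\setminus\{0\}$. Fix a base model $f\in\mathcal H$ and a training input distribution $P$. Write $A_h=\{x:h(x)\ne f(x)\}$, and let $\theta(h,f)$ be the angle between the weight vectors divided by $\pi$.

We call $P$ **$\kappa$-regular**, for $\kappa\ge1$, if
$$\theta(h,f)/\kappa\le P(A_h)\le\kappa\,\theta(h,f)\qquad\text{for all }h\in\mathcal H.$$
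The standard Gaussian is 1-regular. Isotropic log-concave distributions are $\kappa$-regular for an absolute constant $\kappa$ [17, 18].

**Definition 1 (Disagreement gap).** For a deployment distribution $Q$, let
$$\xi_\epsilon(Q)=\sup\{Q(A_h)-P(A_h):h\in\mathcal H,\ P(A_h)\le\epsilon\}.$$

The gap $\xi$ of [1] takes this supremum over $\mathcal H_p=\{h:P(h\ne g)\le\epsilon_f\}$. Here $g\in\mathcal H$ is the ground truth and $\epsilon_f=P(f\ne g)$. A shift is non-deteriorating in their sense if $\xi=0$. The triangle inequality gives $0\le\xi\le\xi_{2\epsilon_f}$.

Throughout, $d\ge3$, $k\ge1$, $0<\delta\le\epsilon$ and $2\epsilon\le\gamma\le1/2$.

**Definition 2 (Feature-based monitor).** Let $\psi:\mathbb R^d\to\mathbb R^k$ be continuous. A $\psi$-monitor is a possibly randomized test applied to $\psi(x_1),\dots,\psi(x_m)$, where the $x_i$ are i.i.d. from $Q$. It is **valid** if it flags with probability

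- at most $1/3$ for every $Q$ with $\xi_\epsilon(Q)=0$, and
- at least $2/3$ for every $Q$ with $\xi_\delta(Q)\ge\gamma$.

Let $k^*$ be the least $k$ for which a valid monitor exists, with any $\psi$ and any finite $m$.

The map and the test may depend on $P$, $f$ and the parameters. Taking $\delta<\epsilon$ makes the task easier, and models a monitor that knows the set of accurate classifiers only roughly. We write $\psi_\#Q$ for the law of $\psi(x)$ under $Q$. If $\psi_\#Q_0=\psi_\#Q_1$, every $\psi$-monitor flags $Q_0$ and $Q_1$ with the same probability.

> *How much smaller than $d$ can $k^*$ be?*

### 2.2 Overview of the results

Define
$$L=\ln\frac{2\gamma}{\epsilon},\qquad L_-=\max\Big\{0,\ L-\tfrac12\ln(1+L)-4\Big\},\qquad D(\lambda)=\frac{-2}{\ln(1-\lambda^{-2})}\quad(\lambda>1).$$
Set $D(\lambda)=0$ for $0<\lambda\le1$. Then $D$ is continuous and $2(\lambda^2-1)\le D(\lambda)\le2\lambda^2$.

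**Theorem 1 (Feature dimension).** Let $P$ be $\kappa$-regular with $\kappa\epsilon<1/2$, and put
$$\lambda_+=\frac{\tan(\pi\kappa\epsilon)}{\tan(\pi\delta/\kappa)},\qquad\lambda_-=\frac{\tan(\pi\epsilon/\kappa)}{\tan(\pi\kappa\delta)}.$$

(a) If $d-k>D(\lambda_+)L+4$, then for every continuous $\psi:\mathbb R^d\to\mathbb R^k$ there are distributions $Q_0,Q_1$ with
$$\psi_\#Q_0=\psi_\#Q_1,\qquad\xi_\epsilon(Q_0)=0,\qquad\xi_\delta(Q_1)\ge\gamma.$$

(b) Let $j=\min\{d-2,\lfloor D(\lambda_-)L_-\rfloor\}$. There is a valid monitor with $k=d-j$ features and $m=O(k/\gamma^2)$ samples.

For $\kappa=1$ the two parts meet.

**Corollary 2 (Gaussian inputs).** Let $P=N(0,I_d)$ and $\lambda=\tan(\pi\epsilon)/\tan(\pi\delta)$. If $\delta=\epsilon$, then $k^*\ge d-4$. If $\gamma/\epsilon\to\infty$, while $\lambda$ stays bounded away from 1 and $d\ge D(\lambda)L+2$, then
$$d-k^*=(1+o(1))\,\frac{2\ln(\gamma/\epsilon)}{-\ln(1-\lambda^{-2})}.$$

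For example, $d=512$, $\epsilon=0.1$, $\delta=0.05$ and $\gamma=0.5$ give $k^*\ge492$.

The next statement uses the gap $\xi$ exactly as defined in [1], and lets $\psi$ depend on the ground truth.

**Proposition 3 (The original definition).** Let $P=N(0,I_d)$, $0<\epsilon_f<1/4$ and $k\le d-6$. For every continuous $\psi:\mathbb R^d\to\mathbb R^k$ there are $Q_0,Q_1$ with $\psi_\#Q_0=\psi_\#Q_1$, $\xi(Q_0)=0$ and $\xi(Q_1)\ge1-2\epsilon_f$.

A large gap means that some plausible ground truth would make $f$ fail. We can also make $f$ fail under the ground truth that produced its training labels.

**Theorem 4 (True deployment error).** There is an absolute constant $C$ such that the following holds. Let $P=N(0,I_d)$, $n\ge d$ and
$$d-k\ge C+C\,(n\epsilon)^{1/2}\big(d\ln(1/\epsilon)\big)^{1/4}.$$
There is a prior on $g\in\mathcal H$ with this property. Let any training procedure map $n$ samples from $P$, labeled by $g$, to a model $f\in\mathcal H$ and a continuous $\psi:\mathbb R^d\to\mathbb R^k$. Then with probability at least $0.9$ there are $Q_0,Q_1$ with
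$$\psi_\#Q_0=\psi_\#Q_1,\qquad\xi_\epsilon(Q_0)=0,\qquad Q_1(f\ne g)=1.$$

If $\epsilon_f\le\epsilon/2$, this $Q_0$ has $\xi(Q_0)=0$ and does not increase the error of $f$. Consistent linear classifiers have error $O(d/n)$ with high probability [17]. For $\epsilon$ of order $d/n$, the theorem rules out $d-O(d^{3/4}\log^{1/4}n)$ features.

Finally, we show what changes if fewer shifts must be tolerated.

**Proposition 5 (Restricted false-alarm control).** Let $P=N(0,I_d)$.

(a) Fix $B\ge1$, and impose the first condition of Definition 2 only on distributions $Q\le BP$. Then two continuous features suffice.

(b) Let $\tau=\tan(\pi\delta)$ satisfy $\tau\sqrt d\ge24$. If a measurable map $\psi$ takes at most $\frac1{100}(\tau\sqrt d/12)^{d-2}$ values, then some $Q$ has $\psi_\#Q=\psi_\#P$ and $\xi_\delta(Q)\ge1/2$.

In the regime of (b), the two features in (a) must therefore be read with $\Omega(d)$ bits.

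### 2.3 Implementing the optimal monitor

Choose coordinates with $f(x)=\mathbb 1\{x_1>0\}$. For $j\ge1$, split $x=(x_1,z',z'')$ with $z''\in\mathbb R^{j+1}$.

**1. (Compress)** Compute $\psi(x)=(x_1,z',|z''|)\in\mathbb R^{d-j}$.

**2. (Search)** For $\rho\ge0$ and $|v'|^2+\rho^2\le\tan^2(\pi\kappa\delta)$, let
$$E_{v',\rho}=\big\{0<x_1\le\langle v',z'\rangle+\rho|z''|\big\}\cup\big\{\langle v',z'\rangle-\rho|z''|<x_1\le0\big\}.\tag{1}$$
Find the largest fraction of the batch that lies in one of these sets.

**3. (Flag)** Raise an alarm if this fraction exceeds $3\gamma/4$.

### 2.4 Geometric and practical insights

**Why some compression is possible.** The monitor treats each hidden block $z''$ as if it pointed in the worst direction. This could inflate the statistic. But if $j$ is small, a randomly tilted classifier from the wider neighborhood disagrees with $f$ on a noticeable fraction of the points counted. A large statistic therefore certifies that $\xi_\epsilon>0$.

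**Why more is impossible.** Take a sphere of inputs, each of which can be flipped by a classifier near $f$. A point mass on this sphere is deteriorating. Each nearby classifier flips only a cap, so a measure that gives every cap little mass is non-deteriorating. We show that a continuous map that drops enough dimensions is constant on the support of such a measure.

**Consequences for D3M.** As described in [1, §2.4], binary D3M depends on an input only through two logit means and two variances. It is a $\psi$-monitor with $k=4$, for every temperature, calibration set and number of posterior samples. Proposition 3 applies to it when $d\ge10$, where $x$ may be a frozen embedding on which the linear head acts. The undetected shift has $\xi>2\epsilon_f$, the regime in which [1] guarantees high TPR for the idealized algorithm.

**Subpopulations.** Replacing $Q_i$ by $(1-t)P+tQ_i$ keeps the feature laws equal and multiplies the gaps by $t$. The examples can thus sit inside otherwise unchanged traffic.

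## 3 Related Work

**Disagreement and shift detection.** D3M [1] builds on Detectron [2] and on the work of Goldwasser et al. [3]. Recent lower bounds for related testing problems concern running time [4] and sample size [5]. A change of labels with unchanged inputs is invisible to every label-free monitor; see, for example, [6]. Our obstruction is different. The labeling rule stays fixed, time and samples are unlimited, and the problem is solvable from the raw inputs.

**Low-dimensional summaries.** Rabanser et al. [7] found that classifier outputs are effective summaries for shift detection. Jacobsen et al. [8] constructed very different inputs with identical logits. Hu et al. [9] determine, up to constants, the worst-case number of bits needed to evaluate a function class under a fixed distribution. Proposition 5(b) is a counting bound in that spirit. Such bounds do not limit the number of real features, as Proposition 5(a) shows.

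**Continuous measurements.** The Borsuk–Ulam theorem is the standard obstruction to recovering a vector from few continuous measurements [10, 11]. It supplies two inputs with equal features. We need a much larger set, because a measure on two flippable inputs is itself deteriorating. The labeled cubes in Proposition 5(a) follow Krieg, Novak and Ullrich [11].

**Waist inequalities.** Gromov [12] proved that every continuous map from a sphere to a lower-dimensional Euclidean space has a fiber with large neighborhoods; see [13] for variants. Our main tool, Lemma A.1, is a statement of this type about caps, and we prove it in full. Its ingredients are classical: Hahn–Banach separation, a partition of unity, and the Morse index argument of Andreotti and Frankel [14]. Controlling the Hessian of a mixture of kernels by a trace appears in the barycenter method [15], and together with Morse theory in [16].

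## 4 Conclusion and Limitations

Our shifts are worst-case. They are chosen after the feature map and are concentrated on few of its fibers. The results therefore do not conflict with the experiments in [1]. Continuity is also essential: adaptively chosen continuous measurements form a discontinuous map, and $O(\log d)$ of them can locate an input to any accuracy [11]. We do not claim that the exponent $3/4$ obtained from Theorem 4 is optimal, or that the search in Section 2.3 is computationally efficient.

Within this model, Corollary 2 gives the asymptotically exact exchange rate between a monitor's tolerance and the dimensions it can discard. For fixed parameters, the saving stays bounded as $d$ grows. A guarantee for a monitor with few continuous features must therefore restrict the shifts or accept a far coarser tolerance.

# Appendix

## A Theoretical Setup and Analysis

### A.1 Overview

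We use the following standard results.

- **Morse theory** [19, Ch. 6; 20, §3]. Smooth Morse functions are dense in the strong $C^2$ topology. A compact sublevel set of a Morse function at a regular value is homotopy equivalent to a CW complex. The complex has one cell for each critical point in the set, of dimension equal to its index.
- **Gaussian maxima** [21]. Let $T$ be a compact set of unit vectors, $\Gamma$ a standard Gaussian vector and $Z=\max_{z\in T}\langle\Gamma,z\rangle$. If $T$ has $J$ points at mutual distance at least $\rho$, then $\mathbb EZ\ge c\rho\sqrt{\ln J}$ for an absolute $c>0$ (Sudakov). Also $\Pr[Z\le\mathbb EZ-t]\le e^{-t^2/2}$.
- **Uniform convergence** [21]. For a family of VC dimension $v$, $O(v/t^2)$ samples estimate all probabilities to within $t$, with probability at least $2/3$.
- **Spherical isoperimetry** [22]. Among closed subsets of a sphere with a given measure, caps minimize the measure of every neighborhood.

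### A.2 Preliminary lemmas

**Lemma A.1 (A fiber with light caps).** Let $q=N-k-3\ge1$, and let $\phi:S^{N-1}\to\mathbb R^k$ be continuous. Some fiber $F=\phi^{-1}(y)$ carries a probability measure $\mu$ such that
$$\mu\{z:\langle e,z\rangle\ge s\}\le(1-s^2)^{q/2}\qquad\text{for all }|e|=1,\ 0<s\le1.\tag{2}$$

**Lemma A.2 (From caps to disagreement).** Let $w$ be the unit weight vector of $f$, and let $V\subseteq w^\perp$ be a subspace. Suppose $\mu$ satisfies (2) on the unit sphere of $V$, with $q\ge1$. For $r>0$, let $R$ be the law of $w+rz$ with $z\sim\mu$. If $0<a<1/2$, $\ell\ge1/2$ and $q\ge\ell\,D(r\tan\pi a)$, then
$$R(A_h)\le e^{-\ell}\,\theta(h,f)/a\qquad\text{whenever }\theta(h,f)\le a.$$

**Lemma A.3 (Size of a cap).** If $U$ is uniform on $S^j$, with $j\ge1$, and $0<s<1$, then
$$\Pr[U_1\ge s]\ge\frac{(1-s^2)^{j/2}}{6\sqrt{js^2+2}}.$$

### A.3 Proofs

**Proof of Lemma A.1.** For $u\in\mathbb R^N$ and $\eta>0$, define
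$$K_{u,\eta}(x)=\left(\frac{|u|^2+\eta}{|x-u|^2+\eta}\right)^{q/2},\qquad x\in\mathbb R^N.$$
Let $\mathcal W$ be the set of finite convex combinations of these functions. Each $W\in\mathcal W$ is smooth, equals 1 at the origin and tends to 0 at infinity.

It suffices to find a probability measure $\mu$ on a fiber with
$$\int W\,d\mu\le1\qquad\text{for all }W\in\mathcal W.\tag{3}$$
Indeed, take $u=e/s$. On the cap in (2) we have $|z-u|^2\le s^{-2}-1$. By (3), the cap has measure at most $\big((s^{-2}-1+\eta)/(s^{-2}+\eta)\big)^{q/2}$. Letting $\eta\to0$ gives (2).

Suppose that no fiber carries a measure satisfying (3).

*Step 1: separation.* Let $F$ be a nonempty fiber. We claim that some $W\in\mathcal W$ exceeds 1 everywhere on $F$. Otherwise the convex set $\mathcal W|_F$ misses the open convex set $\mathcal O=\{\varphi\in C(F):\varphi>1\}$. The Hahn–Banach and Riesz theorems then give a nonzero signed measure $\mu$ with $\int W\,d\mu\le\int\varphi\,d\mu$ for all $W\in\mathcal W$ and $\varphi\in\mathcal O$.

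Adding a nonnegative function preserves $\mathcal O$, so $\mu$ is positive. Normalizing $\mu$ and letting $\varphi\downarrow1$ yields (3), contrary to our assumption.

*Step 2: gluing.* Regard $\mathbb R^k$ as a subset of $S^k$. For each $y\in S^k$, choose $W_y\in\mathcal W$ that exceeds 1 on $\phi^{-1}(y)$. The choice is arbitrary if this fiber is empty. The set
$$U_y=S^k\setminus\phi\big(\{z\in S^{N-1}:W_y(z)\le1\}\big)$$
is open and contains $y$. Take a finite subcover $(U_{y_i})$ and a smooth partition of unity $(\chi_i)$ subordinate to it. On $S^k\times\mathbb R^N$, define
$$G(y,x)=\sum_i\chi_i(y)W_{y_i}(x).$$
Then $G(y,\cdot)\in\mathcal W$ and $G(y,0)=1$ for all $y$, and $\{G\ge1\}$ is compact. Moreover $G(\phi(z),z)>1$ for all $z\in S^{N-1}$. By compactness, these values are at least $1+3\zeta$ for some $\zeta>0$.

*Step 3: the Hessian.* Differentiation gives
$$\nabla^2K_{u,\eta}(x)=\frac{qK_{u,\eta}(x)}{|x-u|^2+\eta}\left((q+2)\frac{(x-u)(x-u)^\top}{|x-u|^2+\eta}-I\right).$$
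So at every point, $\nabla_x^2G$ is a positive multiple of $(q+2)M-I$, for some $M\succeq0$ with $\operatorname{tr}M<1$. At most $q+1$ eigenvalues of $M$ are $1/(q+2)$ or larger. Hence $\nabla_x^2G$ has at least $N-q-1=k+2$ negative eigenvalues.

*Step 4: the contradiction.* Choose a Morse function $\tilde G$ with $|\tilde G-G|<\zeta$ everywhere. Take it close enough in $C^2$ that $\nabla_x^2\tilde G$ still has at least $k+2$ negative eigenvalues on the compact set $\{G\ge1\}$. Pick a regular value $c\in(1+\zeta,1+2\zeta)$, and let $Y=\{\tilde G\ge c\}$.

We have $Y\subseteq\{G>1\}$, so $Y$ is compact and misses $S^k\times\{0\}$. It contains $(\phi(z),z)$ for every $z\in S^{N-1}$. The identity of $S^{N-1}$ therefore factors through $Y$, by the maps
$$z\mapsto(\phi(z),z)\qquad\text{and}\qquad(y,x)\mapsto x/|x|.$$
It follows that $H_{N-1}(Y;\mathbb Z)\ne0$.

On the other hand, every critical point of $-\tilde G$ in $Y$ has index at most $(k+N)-(k+2)=N-2$. So $Y$ is homotopy equivalent to a complex of dimension at most $N-2$, and $H_{N-1}(Y;\mathbb Z)=0$. This is a contradiction. ∎

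**Proof of Lemma A.2.** Write $\theta=\theta(h,f)$. Up to scaling, $h$ has weight vector $w-v$ with $v\perp w$ and $|v|=\tan\pi\theta$. Since $f(w+rz)=1$, the point $w+rz$ lies in $A_h$ exactly when $r\langle v,z\rangle\ge1$.

If $r|v|\le1$, this holds for at most one $z$. By (2) with $s=1$, $\mu$ has no atoms, so $R(A_h)=0$.

Otherwise put $\lambda=r\tan\pi a>1$ and $t=\tan(\pi a)/|v|\in[1,\lambda)$. The disagreeing $z$ lie in a cap with $s=t/\lambda$. By (2) and Bernoulli's inequality,
$$R(A_h)\le(1-t^2\lambda^{-2})^{q/2}\le(1-\lambda^{-2})^{qt^2/2}=e^{-qt^2/D(\lambda)}\le e^{-\ell t^2}\le e^{-\ell}/t.$$
The last step uses $\ell(t^2-1)\ge\ln t$. Convexity of the tangent gives $1/t\le\theta/a$. ∎

**Proof of Lemma A.3.** Let $\Lambda(t)=(1-t^2)^{j/2}$. On $(0,1)$, the density of $U_1$ is $-c_j\Lambda'(t)/(jt)$, where
$$c_j^{-1}=\int_{-\pi/2}^{\pi/2}\cos^{j-1}\alpha\,d\alpha\le\sqrt{4\pi/j}.$$
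This bound is immediate for $j=1$, and follows from $\cos\alpha\le e^{-\alpha^2/2}$ for $j\ge2$. Put $s'=\min\{1,\sqrt{s^2+2/j}\}$. Then $\Lambda(s')\le\Lambda(s)/e$, so
$$\Pr[U_1\ge s]\ge\frac{c_j}{js'}\big(\Lambda(s)-\Lambda(s')\big)\ge\frac{1-1/e}{\sqrt{4\pi}}\cdot\frac{\Lambda(s)}{\sqrt{js^2+2}}.$$
The leading constant exceeds $1/6$. ∎

**Proof of Theorem 1(a).** Let $w$ be the unit weight vector of $f$, and let $q=d-k-4$. This integer exceeds $D(\lambda_+)L\ge0$, so $q\ge1$. Put $\tau=\tan(\pi\delta/\kappa)$. By continuity of $D$, there is $r>1/\tau$ with $q\ge L\,D(r\tan\pi\kappa\epsilon)$.

Apply Lemma A.1 to $z\mapsto\psi(w+rz)$ on the unit sphere of $w^\perp$, where $N=d-1$. We obtain $F$ and $\mu$. Let $R$ be as in Lemma A.2, and pick $z_0\in F$. Writing $\Delta_x$ for the point mass at $x$, set
$$Q_0=(1-2\gamma)\Delta_w+2\gamma R,\qquad Q_1=(1-2\gamma)\Delta_w+2\gamma\Delta_{w+rz_0}.$$
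The map $\psi$ is constant on $w+rF$, so $\psi_\#Q_0=\psi_\#Q_1$.

Suppose $P(A_h)\le\epsilon$. Then $\theta(h,f)\le\kappa\epsilon<1/2$, so $w\notin A_h$. Lemma A.2 with $a=\kappa\epsilon$ and $\ell=L\ge\ln4$ gives
$$Q_0(A_h)\le2\gamma e^{-L}\frac{\theta(h,f)}{\kappa\epsilon}=\frac{\theta(h,f)}{\kappa}\le P(A_h).$$
Thus $\xi_\epsilon(Q_0)=0$.

Now let $h$ have weight vector $w-\tau z_0$. Then $\theta(h,f)=\delta/\kappa$, so $P(A_h)\le\delta$. Since $r\tau>1$, we have $w+rz_0\in A_h$. Thus $\xi_\delta(Q_1)\ge2\gamma-\delta\ge\gamma$. ∎

**Proof of Theorem 1(b).** We give a family $\mathcal E$ of sets, determined by the features and of VC dimension $O(k)$, such that
$$\xi_\delta(Q)\ge\gamma\ \Rightarrow\ \sup_{E\in\mathcal E}Q(E)\ge\gamma,\qquad\quad\xi_\epsilon(Q)=0\ \Rightarrow\ \sup_{E\in\mathcal E}Q(E)\le\gamma/2.\tag{4}$$
Uniform convergence then makes the threshold $3\gamma/4$ valid with $m=O(k/\gamma^2)$.

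If $j=0$, take $\psi(x)=x$ and $\mathcal E=\{A_h:P(A_h)\le\delta\}$. Then (4) holds because $\delta\le\epsilon\le\gamma/2$.

Let $j\ge1$, so that $\lambda:=\lambda_->1$ and $L_->0$. Use the features of Section 2.3 and the sets (1). Each set is a fixed Boolean combination of three halfspaces in feature space, so the VC dimension is $O(k)$. Write $z=(z',z'')$. The classifier with weight vector $(1,-v)$ has disagreement set
$$A_v=\{0<x_1\le\langle v,z\rangle\}\cup\{\langle v,z\rangle<x_1\le0\}.\tag{5}$$

If $P(A_h)\le\delta$, then $A_h=A_v$ for some $v=(v',v'')$ with $|v|\le\tan(\pi\kappa\delta)$. Cauchy–Schwarz gives $A_v\subseteq E_{v',|v''|}$. This proves the first implication in (4).

Now suppose $\xi_\epsilon(Q)=0$, and fix $E=E_{v',\rho}$. Let $U$ be uniform on $S^j$, and put $v=(v',\lambda\rho U)$. Then $|v|\le\tan(\pi\epsilon/\kappa)$, so $Q(A_v)\le P(A_v)\le\epsilon$.

A point of $E$ with $x_1>0$ lies in $A_v$ whenever $\langle U,z''\rangle\ge|z''|/\lambda$. A point of $E$ with $x_1\le0$ does so whenever $\langle U,z''\rangle\le-|z''|/\lambda$. Each event has probability at least $p=\Pr[U_1\ge1/\lambda]$. Averaging over $U$ gives $p\,Q(E)\le\epsilon$.

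Finally, $j\le D(\lambda)L_-\le2\lambda^2L$. Lemma A.3 yields
$$p\ge\frac{e^{-j/D(\lambda)}}{6\sqrt{2L+2}}\ge\frac{e^{-L_-}}{6\sqrt{2L+2}}=\frac{e^4}{6\sqrt2}\,e^{-L}\ge4e^{-L}=\frac{2\epsilon}{\gamma}.$$
Hence $Q(E)\le\gamma/2$. ∎

Corollary 2 follows by taking $\kappa=1$, since $D(1)=0$ and $L_-/L\to1$ as $L\to\infty$.

**Proof of Proposition 3.** Let $w$ and $w_g$ be the unit weight vectors of $f$ and $g$. Put $V=\{w,w_g\}^\perp$ and $\tau=\tan\pi\epsilon_f$. Choose $r\in(1/\tau,2/\tau]$ so close to $1/\tau$ that
$$\big(1-(r\tau)^{-2}\big)^{1/2}\le\beta:=\frac{\sin\pi\epsilon_f}{2\pi}.$$
Apply Lemma A.1 to $z\mapsto\psi(w_g+rz)$ on the unit sphere of $V$, with $q=d-k-5\ge1$. Let $Q_0$ be the law of $w_g+rz$ for $z\sim\mu$. Let $Q_1=\Delta_{w_g+rz_0}$ for some $z_0\in F$. The feature laws agree, and $f=1$ on both supports.

Each $h\in\mathcal H_p$ has a weight vector $w_g-v$ with $v\perp w_g$ and $|v|\le\tau$. It disagrees with $f$ at $w_g+rz$ exactly when $r\langle v,z\rangle\ge1$. So (2) gives $Q_0(A_h)\le\beta$.

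If $Q_0(A_h)>0$, the projection of $v$ onto $V$ has norm at least $1/r\ge\tau/2$. Since $V\perp w$,
$$\pi P(A_h)\ge\sin\big(\pi\theta(h,f)\big)\ge\frac{\tau/2}{\sqrt{1+\tau^2}}=\pi\beta.$$
Thus $\xi(Q_0)=0$. The choice $v=\tau z_0$ gives $h\in\mathcal H_p$ with $Q_1(A_h)=1$ and $P(A_h)\le2\epsilon_f$. ∎

**Proof of Theorem 4.** Put $q=d-k-5$, which is large when $C$ is.

*Step 1: the fibers are wide.* Let a compact set $F$ carry a measure satisfying (2). Caps of angular radius $\pi/6$ have measure at most $2^{-q}$. So a maximal $\pi/6$-separated subset of $F$ has at least $2^q$ points, at mutual Euclidean distance above $1/2$. By the two facts on Gaussian maxima, there is an absolute $c_0\in(0,1]$ with
$$\Pr\Big[\max_{z\in F}\langle\Gamma,z\rangle\le c_0\sqrt q\Big]\le e^{-c_0^2q/2}.\tag{6}$$

*Step 2: the labels reveal little.* Let $c_1=c_0^2/120000$ and $\sigma=c_1q/(n\sqrt d)$. Give $g$ the weight vector $e_1-v$, where $v\sim N(0,\sigma^2I)$ on $e_1^\perp$.

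Condition on the training inputs $x_i=(x_{i1},z_i)$. The $i$-th label differs from $\mathbb 1\{x_{i1}>0\}$ with probability
$$p_i\le\exp\big(-x_{i1}^2/(2\sigma^2|z_i|^2)\big).$$
Its entropy, in nats, is at most $2\sqrt{p_i}$. Integrating over $x_{i1}$ gives $\mathbb E\sqrt{p_i}\le\sqrt2\,\sigma\,\mathbb E|z_i|\le\sigma\sqrt{2d}$. So the entropy $H$ of the label vector, given the inputs, has mean at most $3c_1q$. With probability at least $0.99$ over the inputs, $H\le300c_1q$.

Fix such inputs and the random seed of the training procedure. Its output now depends only on the label vector. Put $t=c_0^2q/4$, and call a label vector *typical* if its probability is at least $e^{-t}$. There are at most $e^t$ typical vectors. By Markov's inequality, the others have total probability at most $H/t\le0.01$.

*Step 3: one fiber for each typical vector.* Set
$$\ell=\ln(1/\epsilon),\qquad r=\frac{\sqrt{q/(2\ell)}}{\tan\pi\epsilon}.$$
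Then $q\ge\ell\,D(r\tan\pi\epsilon)$.

For each typical label vector, take the output $(f,\psi)$, and let $w$ be the unit weight vector of $f$. Choose a $(d-2)$-dimensional subspace $V$ orthogonal to $e_1$ and $w$. Apply Lemma A.1 to $z\mapsto\psi(w+rz)$ on the unit sphere of $V$, and let $Q_0=R$. Lemma A.2 with $a=\epsilon$ gives $\xi_\epsilon(Q_0)=0$.

*Step 4: the ground truth cuts the fiber.* This finite list of fibers does not depend on $v$. By (6) and a union bound, each of them contains a point $z$ with $\langle v,z\rangle>c_0\sigma\sqrt q$, except with probability $e^{-c_0^2q/4}\le0.01$. Also $|v|\le1$, except with probability $\sigma^2d\le c_1^2\le0.01$.

Suppose both events hold and the observed labels are typical. Take the point $z$ in the corresponding fiber. Using $\tan\pi\epsilon\le4\epsilon$, we get
$$\langle e_1-v,\,w+rz\rangle\le2-rc_0\sigma\sqrt q\le2-\frac{c_0c_1q^2}{4n\epsilon\sqrt{2d\ell}}<0$$
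when $C$ is large enough. So $g(w+rz)=0$, whereas $f(w+rz)=1$. Take $Q_1=\Delta_{w+rz}$, which has the same feature law as $Q_0$. The failure probabilities sum to at most $0.04$. ∎

**Proof of Proposition 5(a).** Let $\eta=\gamma/(12B)$. Choose finitely many disjoint closed cubes $T_i$, of diameter at most $\eta$ and total $P$-mass at least $1-\eta$. Let $\psi_1$ be the distance to their union. Let $\psi_2$ be a continuous function equal to $i$ on $T_i$. These two features reveal which cube, if any, contains the input.

For each $h$ with $P(A_h)\le\delta$, let $E_h$ be the complement of the union of the cubes that miss $A_h$. Then $A_h\subseteq E_h$, and membership in $E_h$ is determined by $\psi$. A point of $E_h\setminus A_h$ lies outside all cubes or within $\eta$ of one of the two decision hyperplanes. Hence $P(E_h\setminus A_h)\le3\eta$.

If $Q\le BP$ and $\xi_\epsilon(Q)=0$, then every $Q(E_h)$ is at most $\delta+3B\eta\le3\gamma/4$. If $\xi_\delta(Q)\ge\gamma$, then $\sup_hQ(E_h)\ge\gamma$. There are finitely many distinct sets $E_h$, so a large enough sample separates the two cases. ∎

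**Proof of Proposition 5(b).** Since $\tau\le1$, we have $d\ge576$. Write $x=(x_1,z)$, and let
$$\Omega=\{0<|x_1|<3,\ |z|\ge\sqrt d/2\}.$$
The normal tail and Chebyshev's inequality give $P(\Omega)\ge0.99$. The direction $\omega(x)=\operatorname{sign}(x_1)z/|z|$ is uniform on $S^{d-2}$. Put $s=6/(\tau\sqrt d)\le1/4$ and $\alpha=\arcsin s$. By (5), if $x\in\Omega$ and $u$ is a unit vector with $\langle u,\omega(x)\rangle\ge s$, then $x\in A_{\tau u}$.

Call a fiber of $\psi$ *heavy* if its intersection with $\Omega$ has mass at least $(2s)^{d-2}$. There are at most $0.01(2s)^{-(d-2)}$ fibers, so the heavy ones have total mass at least $0.98$.

A cap of radius $\beta\le\pi/2$ has measure at most $\frac12\sin^{d-2}\beta$. So for a heavy fiber, the directions of its points in $\Omega$ include a compact set with at least the measure of a cap of radius $2\alpha$. By isoperimetry, a uniform $u$ lies within angle $\pi/2-\alpha$ of that set, except with probability at most
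$$\cos^{d-2}\alpha\le e^{-(d-2)s^2/2}\le e^{-17}.$$

Hence, for some $u$, fibers of total mass at least $0.97$ meet $A_{\tau u}$. Move the mass of each such fiber to one of its points in $A_{\tau u}$. The resulting $Q$ has $\psi_\#Q=\psi_\#P$ and $\xi_\delta(Q)\ge0.97-\delta\ge1/2$. ∎
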